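# Exact posterior simulation of cluster centres in polynomial time, for large sharp-edged clusters and typical data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider exact simulation of the unobserved centres of a Cox cluster process, given the offspring in a large window. Van Lieshout and Baddeley gave a coupling from the past algorithm for repulsive priors and proved that it terminates, without bounding its running time. We construct an exact sampler whose expected running time is polynomial in the volume of the window, with high probability over data drawn from the model. We assume that the dimension is at least two, that the offspring intensity is log-Lipschitz on a ball and jumps to zero at its edge, and that the mean cluster size exceeds a constant independent of the window. The noise intensity must be positive and may be as large as a fixed multiple of the offspring intensity. The prior may be any locally stable, piecewise log-Lipschitz Markov point process, repulsive or not, at any activity.

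## 1. Introduction

In Bayesian cluster analysis the observed points are regarded as offspring of hidden parents, and inference rests on the conditional distribution of the parents. Van Lieshout and Baddeley [15, Theorem 1] showed that an adaptive form of dominated coupling from the past [13] terminates almost surely with an exact sample from this distribution, if the prior is a repulsive, locally stable Markov point process and the offspring intensity is bounded. A related sampler appears in [16]. The theorem does not say how the work grows with the window.

Running time bounds have since been obtained for Gibbs point processes whose activity lies below a threshold. They rest on clans of ancestors [7], swap moves [10] or strong spatial mixing [1]. The best thresholds we know, for repulsive pair potentials, are those of Göbel et al. [8]. These results do not reach the present posterior when clusters are large. It has interactions of all orders, and the available bound on its conditional intensity is exponential in the number of nearby data points.

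This paper gives a polynomial bound with no upper limit on the activity of the prior. Let the offspring intensity be $\mu k$, where $k$ is positive and log-Lipschitz on a ball and zero outside it, and let the noise intensity lie between $1/\mu$ and $\mu$. Let the prior be locally stable, Markov and piecewise log-Lipschitz, on a region of volume $n$ in dimension $d\ge2$ that is observed up to a thin margin. Theorem 1 in section 7 states that, for $\mu$ above a constant independent of $n$, our sampler is exact for every data set. With probability at least $1-1/n$ over data from the model, its expected running time is at most $C_\mu n^{C\log\mu}$. We know of no earlier polynomial bound for this posterior at arbitrary prior activity.

Compared with [15], we drop repulsion and gain a time bound, but we need regularity and large clusters with sharp edges. Our constants are large and the threshold for $\mu$ is not explicit, so the result is theoretical.

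The proof uses the fact that a jump in the intensity locates a parent far more precisely than $\mu^{-1/2}$, a phenomenon known from non-regular estimation [12, 14]. On this scale the posterior nearly factorises over the parents. Since $\mu$ stays fixed as $n$ grows, however, a positive fraction of the window contains ambiguous or misleading data. We represent departures from a product measure by a polymer model, in the spirit of [6, 9]. Its weights can be large in those parts of the window, so the exact sampler of Blanca, Cannon and Perkins [2], which needs uniform exponential decay, does not apply. We combine their percolation proposal with a recursion like Huber's [11] to obtain a sampler that needs decay only on average over connected sets. Rare bad regions are handled for a lattice model, by approximate algorithms, in [5]. That a good estimator localises a posterior is also exploited, for Gaussian mixtures, in [4].

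Section 2 fixes the model. Sections 3 and 4 build the polymer representation, section 5 gives the algorithms, and section 6 analyses typical data.

## 2. Formulation and notation

### 2.1 Cox cluster processes

Let $d\ge2$ and let $V\subset\mathbb Z^d$ have $n\ge2$ elements. Parents lie in the union $\mathcal X$ of the *cells* $Q_v=v+[0,1)^d$, $v\in V$. For a pattern $\mathbf x$, write $|\mathbf x|$ for its cardinality and $\mathbf x_U$ for its restriction to the cells in $U\subseteq V$.

Let $\Pi$ be the law of a Poisson process of rate $\beta>0$ on $\mathcal X$. The prior has density proportional to $q$ with respect to $\Pi$, where $q(\emptyset)=1$. We assume the following.

**(P1)** We have $q(\mathbf x\cup\{\xi\})\le q(\mathbf x)$. If $q(\mathbf x)>0$, the ratio of the two depends only on $\xi$ and the points of $\mathbf x$ within distance $R$ of $\xi$.

**(P2)** There are radii $R_1,\dots,R_J\in(0,R]$ and a constant $\Lambda$ such that
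$$q(\mathbf x\cup\{\xi'\})\le q(\mathbf x\cup\{\xi\})\,e^{\Lambda(1+|\mathbf x|)|\xi-\xi'|}$$
whenever $\xi,\xi'$ lie in one cell and $1\{|\xi-\zeta|\le R_i\}=1\{|\xi'-\zeta|\le R_i\}$ for all $i$ and all $\zeta\in\mathbf x$.

Condition (P1) says that the prior is Markov and locally stable with bound $\beta$.

Let $k(y)=k_0(y)1\{|y|\le r\}$, where $\log k_0$ is $\Lambda$-Lipschitz on $\mathbb R^d$. Choose the unit of length so that $R\le1/2$ and $r\le1/4$. Fix $0<t_0<r/\sqrt d$. The window $A\subseteq\mathcal X$ is any Borel set containing all the cubes $Q_v^-=v+[t_0,1-t_0]^d$, so parents slightly outside the window are allowed. Put $A_v=A\cap Q_v$.

Given the parents $X=\mathbf x$, the data $Y$ form a Poisson process on $A$ with intensity
$$\lambda_{\mathbf x}(y)=\epsilon+\mu k_{\mathbf x}(y),\qquad k_{\mathbf x}(y)=\sum_{\xi\in\mathbf x}k(y-\xi),\qquad \mu^{-1}\le\epsilon\le\mu .$$
As $k$ is not normalised, any fixed contrast between clusters and noise is covered. Given $Y=\mathbf y$, the posterior has $\Pi$-density proportional to
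$$q(\mathbf x)\prod_{v\in V}L_v(\lambda_{\mathbf x}),\qquad L_v(f)=\exp\Big(-\int_{A_v}f\Big)\prod_{y\in\mathbf y_v}f(y).\tag{2.1}$$

### 2.2 Problem statement

We wish to sample exactly from (2.1). We charge unit cost for real arithmetic, comparison, rounding, $\exp$, $\log$ and uniform random numbers, and for evaluating $q$, $k_0$ and $\int_{A_v}k(y-\xi)\,dy$.

Constants $c,C>0$ may change from line to line and depend only on $d,\beta,R_1,\dots,R_J,\Lambda,k,t_0$. Constants $C_\mu$ may also depend on $\mu$. **Throughout, $\mu$ is sufficiently large in terms of the former list.** A quantity is *polynomial* if it is at most $C_\mu n^{C(d)\log\mu}$. The data are *moderate* if $|\mathbf y_v|\le C_\mu+2\log n$ for all $v$, with a constant fixed in section 7. We set
$$\eta=\mu^{-1/4},\qquad\tau=\mu^{1/4},\qquad\delta=\mu^{-2/3}.$$

### 2.3 Connected sets

Let $\mathcal N^j(U)$ consist of the elements of $V$ within supremum distance $j$ of $U$, and let $\mathcal N=\mathcal N^1$. Two cells are *adjacent* if their supremum distance is at most $8$. Connectedness and components always refer to this relation. Put
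$$\Delta=17^d,\qquad \ell=1+\lceil\log n\rceil,\qquad a=\frac{\log\mu}{100\Delta}.$$
At most $(e\Delta)^j$ connected sets of size $j$ contain a given cell [3].

For $\kappa:V\to[0,\infty]$ write $\kappa(U)=\sum_{u\in U}\kappa_u$ and
$$\|\kappa\|=\max\{\kappa(U)/\ell:\ U\text{ connected},\ |U|\le\ell\}.$$
Cutting a walk around a spanning tree into pieces of $\ell$ vertices shows that
$$\kappa(U)\le\|\kappa\|\,(2|U|+\ell)\quad\text{for every connected }U.\tag{2.2}$$

## 3. Local likelihoods

### 3.1 Factorisation

Order $V$. Let $U$ be the set of predecessors of $v$ in $\mathcal N(v)$, and put $\varphi_v(\mathbf x)=q(\mathbf x_{U\cup\{v\}})/q(\mathbf x_U)$, with $0/0=0$. By (P1),
$$q=\prod_v\varphi_v,\qquad q(\mathbf x_{\mathcal N(v)})\le\varphi_v(\mathbf x)\le1.\tag{3.1}$$
Let $P=(3\lceil\mu^2\rceil)^d$ and $s=3+2\log(2P)$. Define
$$g_v(\mathbf x)=s\big(|\mathcal N(v)|\,|\mathbf x_v|-|\mathbf x_{\mathcal N(v)}|\big),\qquad \tilde L_v(\mathbf x)=L_v(\lambda_{\mathbf x})e^{g_v(\mathbf x)},\qquad\psi_v=\varphi_v\tilde L_v .$$
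Since $\sum_vg_v=0$, the density (2.1) equals $\prod_v\psi_v$. Each $\psi_v$ depends only on $\mathbf x_{\mathcal N(v)}$. The term $g_v$ penalises neighbouring parents about which the data in $Q_v$ say little.

### 3.2 Envelopes

Divide each cell into $\lceil\mu^2\rceil^d$ congruent cubic *pixels*, of diameter $\rho\le\sqrt d\,\mu^{-2}$. *Rounding* moves each point to the centre of its pixel. For a multiset $\mathbf z$ of pixel centres in the cells of $\mathcal N(v)$, put
$$\lambda^+_{\mathbf z}(y)=\epsilon+\mu e^{\Lambda\rho}\sum_{\zeta\in\mathbf z}k_0(y-\zeta)1\{|y-\zeta|\le r+\rho\},$$
$$\Psi_v(\mathbf z)=\exp\Big(|\mathbf z|+g_v(\mathbf z)-\int_{A_v}\lambda_{\mathbf z}\Big)\prod_{y\in\mathbf y_v}\lambda^+_{\mathbf z}(y).$$
If $\mathbf x_{\mathcal N(v)}$ rounds to $\mathbf z$, then $\lambda_{\mathbf x}\le\lambda_{\mathbf z}^+$ on $Q_v$ and $\int_{Q_v}(\lambda^+_{\mathbf z}-\lambda_{\mathbf x})\le C\mu\rho|\mathbf z|\le|\mathbf z|$. The same holds with $\mathbf z$ in place of $\mathbf x$. Hence
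$$\psi_v(\mathbf x)\le\tilde L_v(\mathbf x)\le\Psi_v(\mathbf z)\le e^{2|\mathbf z|+g_v(\mathbf z)}L_v(\lambda^+_{\mathbf z}).\tag{3.2}$$

Each point of $\mathbf z_v$ contributes at least $c\mu$ to $\int_{A_v}\lambda_{\mathbf z}$, and every other point contributes $-s$ to $g_v$. Therefore
$$\Psi_v(\mathbf z)\le\Psi_v(\emptyset)\,e^{-|\mathbf z|}(1+C\mu^2|\mathbf z|)^{|\mathbf y_v|}.$$
So $M_v=\max_{\mathbf z}\Psi_v(\mathbf z)$ exists, and every member of
$$\mathcal L_v=\{\mathbf z:\Psi_v(\mathbf z)\ge e^{-\tau}M_v\}$$
has at most $C_\mu(1+|\mathbf y_v|)^2$ points. There are at most $(j+1)^P$ multisets of at most $j$ points. For moderate data, $M_v$ and $\mathcal L_v$ can thus be found by enumeration in time $C_\mu\ell^{C_\mu}$, which is polynomial.

Put $\nu_v=\max\{|\mathbf z_v|:\mathbf z\in\mathcal L_v\}$ and
$$\mathcal L'_v=\{\mathbf z\in\mathcal L_v:|\mathbf z_u|\le\nu_u\text{ for all }u\in\mathcal N(v)\}.$$
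If the rounding of $\mathbf x_{\mathcal N(v)}$ is not in $\mathcal L_v'$, then
$$\psi_u(\mathbf x)\le e^{-\tau}M_u\quad\text{for some }u\in\mathcal N(v).\tag{3.3}$$

### 3.3 Identifiability

The first lemma compares the envelope with the true likelihood by a Hellinger bracketing argument, as in [18]. Put
$$H_v(\mathbf z)=\int_{A_v}\Big(\sqrt{\lambda^+_{\mathbf z}}-\sqrt{\lambda_X}\Big)^2.$$

**Lemma 1** *Let $N=|X_{\mathcal N(v)}|$. There is a function $T_v\ge0$ of $(X_{\mathcal N(v)},Y_v)$ with $\mathbb E[T_v\mid X]\le2$ such that, for all $\mathbf z$,*
$$|\mathbf z_v|\le C\big(1+N+H_v(\mathbf z)/\mu\big),\qquad\Psi_v(\mathbf z)\le\tilde L_v(X)\,T_v^2\,\mu^{C(1+N)}e^{-H_v(\mathbf z)/2}.$$

**Proof:** The inequality $(\sqrt f-\sqrt g)^2\ge f/2-g$ gives $H_v(\mathbf z)\ge c\mu|\mathbf z_v|-C\mu(1+N)$. This is the first bound. Define
$$T_v=\sum_{\mathbf z}(2P)^{-|\mathbf z|}e^{H_v(\mathbf z)/2}\big(L_v(\lambda_{\mathbf z}^+)/L_v(\lambda_X)\big)^{1/2}.$$
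By the Poisson generating functional, the square root has conditional mean $e^{-H_v(\mathbf z)/2}$. Hence $\mathbb E[T_v\mid X]\le(1-1/(2P))^{-P}\le2$. Bounding a single summand by $T_v$ and using (3.2),
$$\Psi_v(\mathbf z)/\tilde L_v(X)\le T_v^2e^{s|\mathbf z|+g_v(\mathbf z)-g_v(X)-H_v(\mathbf z)}\le T_v^2e^{3^ds|\mathbf z_v|+sN-H_v(\mathbf z)}.$$
Now insert the first bound and use $s\le C\log\mu$. □

The sharp edge enters through the next lemma. For multisets of equal size, let $\operatorname{dist}$ be the minimum over bijections of the largest displacement. For unequal sizes it is infinite.

**Lemma 2** *Let $\mathbf x$ be a finite set with no point on $\partial Q_v$, and let $\nu\in\mathbb N$. There is $c(\mathbf x,\nu)>0$ such that every multiset $\mathbf z$ of at most $\nu$ points in $v+[-1,2]^d$ satisfies*
$$\int_{Q_v^-}(k_{\mathbf z}-k_{\mathbf x})^2\ge c(\mathbf x,\nu)\min\{1,\operatorname{dist}(\mathbf z_v,\mathbf x_v)\}.$$

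**Proof:** Suppose that $\mathbf z^j$ violates the inequality with constant $1/j$, for each $j$. Along a subsequence the $\mathbf z^j$ have constant size and converge to a multiset $\mathbf z$, and $k_{\mathbf z}=k_{\mathbf x}$ almost everywhere on $Q_v^-$.

Let $\xi$ lie in the closure of $Q_v$. The cube $Q_v^-$ has a point within $t_0\sqrt d<r$ of $\xi$, and a point at distance at least $(1/2-t_0)\sqrt d>r$. So the sphere $S$ of radius $r$ about $\xi$ meets its interior. As $d\ge2$, there is a small closed ball $O\subset Q_v^-$, centred on $S$, that avoids the spheres of radius $r$ about all points of $\mathbf x$ and $\mathbf z$ other than $\xi$. Comparing jumps across $S\cap O$ shows that $\xi$ has the same multiplicity in $\mathbf x$ and $\mathbf z$. For large $j$, then, $\mathbf z_v^j$ consists of exactly one point $\xi^j\to\xi$ for each $\xi\in\mathbf x_v$.

Fix such a $\xi$. On $O$, the contribution of the other points to $k_{\mathbf z^j}-k_{\mathbf x}$ tends uniformly to zero. Hence $|k_{\mathbf z^j}-k_{\mathbf x}|\ge c$ on the part of $O$ covered by exactly one of $B(\xi^j,r)$ and $B(\xi,r)$. This part has volume
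$$\int_{S\cap O}|\langle\xi^j-\xi,(y-\xi)/r\rangle|\,dS(y)+o(|\xi^j-\xi|).$$
The normals to $S\cap O$ span $\mathbb R^d$, so the volume is at least a fixed multiple of $|\xi^j-\xi|$. This contradicts the choice of $\mathbf z^j$. □

## 4. Ground states and defects

In this section the data are arbitrary.

### 4.1 Labels

A *label* for cell $u$ is a finite list of closed balls, called *cores*, together with a flag, *narrow* or *wide*. Each core has a concentric *halo*. For a narrow label the halo is the core itself, and for a wide label it has radius $\delta$. We allow two kinds of label.

- The *default* label is wide. Its cores have radius $\mu^{-2}$ and are centred at the points of $\mathbf z_u$, for a fixed maximiser $\mathbf z$ of $\Psi_u$ over $\mathcal L'_u$. It has no cores if $\mathcal L_u'$ is empty. Its *length* is $0$.
- In any other label, the $i$th core has radius $2^{-j_i}$ and centre in $Q_u\cap d^{-1}2^{-j_i}\mathbb Z^d$, for some integer $j_i\ge1$. We encode such a label by at most $C(1+\sum j_i)$ bits. Its length is the number of bits plus $\log\mu$.

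A *labelling* $\sigma$ assigns a label to each cell. Let $\bar{\mathbf x}$ be the pattern of all centres. Let $\Omega_u$ be the set of patterns in $Q_u$ having one point in each halo of $u$ and no other points. Define $\Omega_u^\circ$ in the same way from the cores.

A point $y$ is *critical* for a ball if the sphere of radius $r$ about $y$ meets that ball. Fix $v$ and consider the labels in $\mathcal N(v)$. Let $N$ be the number of their cores, and let $\rho_0$ and $\rho_1$ be the largest core and halo radii (zero if $N=0$). Let $m=|\mathbf y_v|$. Let $m_0$ and $m_1$ count the points of $\mathbf y_v$ critical for some core and for some halo, respectively. We call $\sigma$ *admissible at $v$* if these labels satisfy the following conditions.

**(A1)** The halos are disjoint, each lies in its cell, and no two points of different halos are at any of the distances $R_1,\dots,R_J$.

**(A2)** No point of $\mathbf y_v$ is critical for two halos.

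**(A3)** Each halo contains its core, $q(\bar{\mathbf x}_{\mathcal N(v)})>0$, and
$$\rho_1(N^2+m_1)+\rho_1^2m+\rho_0(\mu N+m)\le\mu^{-0.3}.$$

We shall use the following estimate repeatedly. Suppose that $q(\mathbf x_{\mathcal N(v)})>0$, and that its $N$ points move inside separate balls of radius at most $\rho'\le1$ which satisfy (A1) and (A2). If $m'$ points of $\mathbf y_v$ are critical for these balls, then $\log\psi_v$ changes by at most
$$C\rho'(N^2+\mu N+m)+3m'\log\mu.\tag{4.1}$$
The first three terms come from (P2), from the integral in $L_v$, and from the Lipschitz property of $\log k_0$. For the last, one parent changes the intensity at a point by a factor of at most $1+C\mu/\epsilon\le\mu^3$.

**Lemma 3** *Let $\sigma$ be admissible at $v$. On $\prod_{u\in\mathcal N(v)}\Omega_u$ there is an explicit positive function $\psi_v^0$, equal to a constant times a product of functions of single points, such that*
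$$\psi^0_v\le\psi_v\le(1+\eta)\psi_v^0.$$
*On $\prod_{u\in\mathcal N(v)}\Omega_u^\circ$ we have*
$$\psi_v\le2\mu^{3m_0}\psi_v(\bar{\mathbf x}),\qquad\psi_v^0\ge M_v^-:=\tfrac14\mu^{-3m_0}\psi_v(\bar{\mathbf x}).$$

**Proof:** Let $\xi_i$ be the point of $\mathbf x$ in the $i$th halo. Let $f_{v,i}(\xi_i)$ be the factor by which $\psi_v(\bar{\mathbf x})$ changes when only the $i$th centre is moved to $\xi_i$. We compare $\log\psi_v(\mathbf x)$ with $\log\psi_v(\bar{\mathbf x})+\sum_i\log f_{v,i}(\xi_i)$, term by term.

- The term $g_v$ is constant and the integral in $L_v$ is additive, so neither causes an error.
- By (A1) and (P2), the prior causes an error of at most $C\rho_1N^2$.
- If $y\in\mathbf y_v$ is not critical, then $\lambda_{\mathbf x}(y)=\lambda_{\bar{\mathbf x}}(y)(1+\sum t_i)$, where $t_i$ is the relative effect of the $i$th move and $\sum|t_i|\le C\rho_1$. The error $|\log(1+\sum t_i)-\sum\log(1+t_i)|$ is at most $C\rho_1^2$.
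- If $y$ is critical for halo $i$, the other moves change the log intensity at $y$ by at most $C\rho_1$, wherever $\xi_i$ is. Their separate effects also sum to at most $C\rho_1$. So the error is at most $C\rho_1$.

By (A3) the total error is at most $C\mu^{-0.3}\le\eta/4$. Take $\psi_v^0=e^{-\eta/4}\psi_v(\bar{\mathbf x})\prod_if_{v,i}$. The bounds on the cores follow from (4.1) and (A3). □

Call $u$ *certified* if, for every $\mathbf z\in\mathcal L'_u$, the pixels of $\mathbf z_u$ can be matched bijectively with the halos of $u$, each pixel lying inside its halo. If $\sigma$ is admissible throughout $\mathcal N^3(u)$, put
$$\gamma_u=\exp\big(-3^{-d}\tau\,1\{u\text{ certified}\}\big)\prod_{v\in\mathcal N^3(u)}\frac{M_v}{M_v^-\,\Pi(\Omega_v^\circ)},$$
and otherwise put $\gamma_u=\infty$. Here $\Pi(\Omega_v^\circ)$ is $e^{-\beta}$ times the product, over the cores of $v$, of $\beta$ times their volume. The *cost* of $u$ is
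$$\kappa_u(\sigma)=\operatorname{length}(\sigma_u)+e_u(\sigma),\qquad e_u(\sigma)=\log^+(\gamma_u/\eta).$$
It is computable from the data and the labels in $\mathcal N^4(u)$.

### 4.2 Defects

Suppose that all costs are finite, and draw $\mathbf x$ from the posterior. Call $v$ a *gross defect* if $\mathbf x_v\notin\Omega_v$. If $\mathcal N(v)$ contains no gross defect, declare $v$ a *fine defect* with probability $1-\psi_v^0(\mathbf x)/\psi_v(\mathbf x)$, independently over $v$.

The joint density of $\mathbf x$, the set $\Gamma_1$ of gross defects and the set $\Gamma_2$ of fine defects is proportional to
$$F_{\Gamma_1,\Gamma_2}(\mathbf x)=1\big\{\{u:\mathbf x_u\notin\Omega_u\}=\Gamma_1\big\}\prod_{v\in\mathcal N(\Gamma_1)}\psi_v\prod_{v\in\Gamma_2}(\psi_v-\psi_v^0)\prod_{\text{other }v}\psi_v^0,$$
taken to be zero if $\Gamma_2$ meets $\mathcal N(\Gamma_1)$. Let $S$ be the set of all defects and put
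$$w(\Gamma)=\mathbb P(S=\Gamma)/\mathbb P(S=\emptyset).$$

Given $S=\emptyset$, the pattern has the *ground law* $\Pi^0$. Under it the halos contain independent points, with densities proportional to $\prod_vf_{v,i}$. By (4.1) and (A3), $|\log f_{v,i}|\le C\mu+4|\mathbf y_v|\log\mu$. For moderate data, each such point can therefore be drawn by rejection from the uniform distribution on its halo, in polynomial expected time.

Each $\psi_v^0$ is a product over cells, and the sets $\mathcal N^3(\Gamma')$ are disjoint for different components $\Gamma'$ of $S$. This has two consequences. First, $w$ is multiplicative over components. Second, given $S$, the restrictions of $\mathbf x$ to the sets $\mathcal N^2(\Gamma')$ and to the remaining cells are independent. The former are distributed as they are given $S=\Gamma'$, and the latter follow $\Pi^0$.

We do not compute the weights. We simulate them, cancelling a normalising constant by an auxiliary exact draw as in [17].

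**Lemma 4** *Put $\theta(\Gamma)=(2\eta)^{|\Gamma|}e^{\kappa(\Gamma)}$. For each $\Gamma\subseteq V$ there is a random trial that succeeds with probability $w(\Gamma)/\theta(\Gamma)$. On success it returns a sample of $\mathbf x_{\mathcal N^2(\Gamma)}$ given $S=\Gamma$. It uses $O(|\Gamma|)$ single-cell draws from $\Pi^0$ or $\Pi$ and evaluations of local factors.*

**Proof:** Split $\Gamma$ into $\Gamma_1$ and $\Gamma_2$ by fair coins, and put $B=\mathcal N^2(\Gamma_1)$. Draw $\mathbf x$ from $\Pi^0$. Obtain $\mathbf x'$ by replacing $\mathbf x_B$ with an independent Poisson process of rate $\beta$. Let
$$\omega=\frac{F_{\Gamma_1,\Gamma_2}(\mathbf x')}{F_{\emptyset,\emptyset}(\mathbf x)}\prod_{u\in B}\frac{1\{\mathbf x_u\in\Omega_u^\circ\}}{\Pi(\Omega_u^\circ)}.$$
The cells outside $\mathcal N^2(\Gamma)$ cancel and need not be drawn. Integrating out $\mathbf x_B$ shows that, given the split, the law of $\mathbf x'$ weighted by $\omega$ is $F_{\Gamma_1,\Gamma_2}\,d\Pi/\int F_{\emptyset,\emptyset}\,d\Pi$.

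Suppose $\omega>0$. A cell $v\in\mathcal N(\Gamma_1)$ contributes $\psi_v(\mathbf x')/\psi_v^0(\mathbf x)\le M_v/M_v^-$ to the first ratio. Any other cell contributes at most $\psi_v^0(\mathbf x')/\psi_v^0(\mathbf x)$, with an extra factor $\eta$ if $v\in\Gamma_2$. This last ratio is $1$ outside $\mathcal N^3(\Gamma_1)$. It does not depend on the points outside $B$, so placing those at their centres shows that it is at most $M_v/M_v^-$.

If $u\in\Gamma_1$ is certified, the rounding of $\mathbf x'_{\mathcal N(u)}$ is not in $\mathcal L_u'$. By (3.3), some $v\in\mathcal N(u)$ gains a factor $e^{-\tau}$. Each $v$ serves at most $3^d$ cells $u$. All factors in the product defining $\gamma_u$ are at least $1$, and so
$$\omega\le\eta^{|\Gamma_2|}\prod_{u\in\Gamma_1}\gamma_u\le\eta^{|\Gamma|}e^{\kappa(\Gamma)}.$$
Declare success with probability $\omega\,\eta^{-|\Gamma|}e^{-\kappa(\Gamma)}$ and return $\mathbf x'$. Averaging over the $2^{|\Gamma|}$ splits gives the claim. □

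## 5. Simulation

### 5.1 A recursive sampler for the defects

Assume that $\|\kappa(\sigma)\|\le a$. For $D\subseteq V$ let $Z(D)=\sum_{\Gamma\subseteq D}w(\Gamma)$, and let $S_D$ be a random subset of $D$ with law $w/Z(D)$. Given $E\subseteq D$, the next algorithm samples the union of the components of $S_D$ that meet $E$. Its third argument is a connected set $U\supseteq E$ recording the history of the recursion.

**Algorithm 1** $\mathrm{Draw}(E,D,U)$. *Put $K=(2e^{2a})^{|U|}e^{a\ell}$, and repeat the following round until a set is returned.*

- *Examine, once each and according to a fixed rule, the cells of $E$ and all cells of $D$ adjacent to a selected cell. Select each examined cell independently with probability $1/(2\Delta)$. Let $\Gamma$ be the selected set and $p(\Gamma)$ the probability of this outcome.*
- *With probability $\theta(\Gamma)/(Kp(\Gamma))$, run the trial of Lemma 4. End the round unless the trial is run and succeeds.*
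- *Put $E'=(\mathcal N^8(\Gamma)\cap D)\setminus E$. Return $\Gamma$ if $E'=\emptyset$, or else if $\mathrm{Draw}(E',D\setminus E,U\cup E')$ returns $\emptyset$.*

**Proposition 1** *Given a labelling with $\|\kappa\|\le a$, the posterior can be sampled exactly in almost surely finite time. For moderate data the expected time is polynomial.*

**Proof:** *The algorithm is well defined.* The possible sets $\Gamma$ are the subsets of $D$ all of whose components meet $E$. Hence $U\cup\Gamma$ and $U\cup E'$ are connected. At most $|E|+\Delta|\Gamma|$ cells are examined. So $p(\Gamma)\ge(4\Delta)^{-|\Gamma|}2^{-|E|}$, and the mean number examined is at most $2|E|$. Applying (2.2) to $U\cup\Gamma$,
$$\theta(\Gamma)/p(\Gamma)\le(8\Delta\eta e^{2a})^{|\Gamma|}K\le K.$$
A round therefore reaches its last step with the set $\Gamma$ with probability $w(\Gamma)/K$.

*Correctness.* By multiplicativity, the desired law gives $\Gamma$ the probability $w(\Gamma)Z(D\setminus(E\cup E'))/Z(D)$. By induction on $|D|$, a round returns $\Gamma$ with probability
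$$\frac{w(\Gamma)}K\cdot\frac{Z(D\setminus(E\cup E'))}{Z(D\setminus E)}.$$
This is proportional to the desired law, and sums to $Z(D)/(KZ(D\setminus E))\ge1/K$. The output is thus correct, and the mean number of rounds is at most $K$. By Wald's identity, the mean number of recursive calls made for a given $\Gamma$ is at most $w(\Gamma)\le\theta(\Gamma)$.

*Running time.* Start with $E=U=\{v\}$. A call at depth $j$ is specified by non-empty sets $\Gamma^1,\dots,\Gamma^j$. These determine pairwise disjoint sets $E_1=\{v\},E_2,\dots,E_{j+1}$ with connected union $U$. Put $G=\sum|\Gamma^i|$, so that $|U|\le1+\Delta G$.

The cells examined in forming $\Gamma^i$ lie in $E_i\cup E_{i+1}$. Each cell is therefore examined at most twice along the whole sequence. Hence
$$\prod_i\theta(\Gamma^i)\le(2\eta)^Ge^{2\kappa(U)}\le(2\eta)^Ge^{4a|U|+2a\ell}.$$
For the same reason, the sequence is determined by at most $2|U|$ selection bits. So there are at most $2\cdot4^{1+\Delta G}$ sequences for each $G$.

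Apart from its recursive calls, a call uses on average at most $CK|E|\le CK2^{|U|}$ local operations. By Wald's identity, the mean total number of local operations is at most
$$Ce^{3a\ell}\sum_{G\ge0}(2\eta)^G\,(16e^{6a})^{1+\Delta G}.$$
Since $\eta e^{6a\Delta}=\mu^{-0.19}$, the series converges and the bound is polynomial.

*The full sample.* Start from $D=V$. While $D$ is non-empty, pick $v\in D$, add $\Gamma=\mathrm{Draw}(\{v\},D,\{v\})$ to $S$, and delete $\{v\}\cup\mathcal N^8(\Gamma)$ from $D$. By multiplicativity, this samples $S$ in at most $n$ calls. Then repeat the trial of Lemma 4 for each component of $S$ until it succeeds, and fill the remaining cells from $\Pi^0$. By section 4.2, the result has the posterior law.

A connected set $\Gamma$ is a component of $S$ with probability at most $w(\Gamma)$. It then needs $\theta(\Gamma)/w(\Gamma)$ trials on average. The mean number of local operations in these trials is at most
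$$C\sum_{\Gamma\text{ connected}}|\Gamma|\theta(\Gamma)\le Cne^{a\ell}\sum_{j\ge1}j(2e\Delta\eta e^{2a})^j\le Cne^{a\ell}.$$
Finally, for moderate data each cell has at most $C_\mu\ell^2$ halos, so each local operation takes polynomial expected time. □

### 5.2 Finding the labels

Neighbouring labels must be compatible, for example with a hard core, and cannot be chosen separately. We introduce the terms $e_u$ one at a time. Write $V=\{v_1,\dots,v_n\}$ and
$$\Phi_j(\sigma)=\sum_{u\in V}\kappa^j_u(\sigma),\qquad\kappa_u^j(\sigma)=\operatorname{length}(\sigma_u)+\begin{cases}e_u(\sigma)&u\in\{v_1,\dots,v_j\},\\0&\text{otherwise.}\end{cases}$$

**Algorithm 2** *Let $\sigma^0$ be the default labelling. For $j=1,\dots,n$, choose $\sigma^j$ to minimise $\Phi_j$ among the labellings that, for some connected $U\ni v_j$ with $|U|\le\ell$,*

- *agree with $\sigma^{j-1}$ outside $U$, and*
- *have total length at most $\ell\log\mu$ on $U$.*

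Each step has at most $\ell(e\Delta)^\ell3^{1+\ell+\ell\log\mu}$ candidates. The algorithm thus takes polynomial time for moderate data.

**Proposition 2** *If some labelling $\sigma^*$ satisfies $\|\kappa(\sigma^*)\|\le a/6$, then $\|\kappa(\sigma^n)\|\le a$.*

**Proof:** Only finitely many labellings have total length below a given bound, so $\Phi_j$ has a global minimiser. We first show that every global minimiser $\sigma$ satisfies
$$\kappa^j(\sigma;U)\le\tfrac a3(2|U|+\ell)\quad\text{for every connected }U.\tag{5.1}$$
Let $E$ be the union of the components of $\{u:\sigma_u\ne\sigma_u^*\}$ that meet $\mathcal N^4(U)$. The set $U'=U\cup\mathcal N^4(E)$ is connected. Replacing $\sigma$ by $\sigma^*$ on $E$ leaves the terms outside $U'$ unchanged, and gives the terms in $U'$ their values under $\sigma^*$. By minimality and (2.2),
$$\kappa^j(\sigma;U')\le\kappa(\sigma^*;U')\le\tfrac a6(2|U|+2\Delta|E|+\ell).$$
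Every cell of $E$ has a non-default label in $\sigma$ or in $\sigma^*$. Hence $|E|\log\mu$ is at most twice the right side. This gives $\Delta|E|\le(2|U|+\ell)/298$, and (5.1) follows.

Next we show by induction that $\sigma^j$ is a global minimiser of $\Phi_j$. This is clear for $j=0$. For $j\ge1$, let $\sigma$ be a global minimiser of $\Phi_j$ that differs from $\sigma^{j-1}$ in as few cells as possible.

Suppose a component of the difference set misses $\mathcal N^4(v_j)$. Exchanging the two labellings on that component preserves $\Phi_j(\sigma)+\Phi_{j-1}(\sigma^{j-1})$. Both therefore remain minimisers, contrary to the choice of $\sigma$. So the difference set together with $v_j$ is a connected set $U$.

Applying (5.1) to both minimisers gives $(|U|-1)\log\mu\le\frac{2a}3(2|U|+\ell)$, whence $|U|\le\ell$. By (5.1) again, $\sigma$ has total length at most $a\ell$ on $U$. Thus $\sigma$ is a candidate at step $j$, which completes the induction. Now apply (5.1) with $j=n$. □

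## 6. Data drawn from the model

We now construct $\sigma^*$ from the true parents. It is used only in the analysis.

### 6.1 A reference labelling

Put $R_0=0$. For $\xi\in X_u$, let $\operatorname{gap}(\xi)$ be the least of the following numbers:

- the distance from $\xi$ to $\partial Q_u$;
- $\big||\xi-\zeta|-R_i\big|$ for $\zeta\in X_{\mathcal N^2(u)}\setminus\{\xi\}$ and $0\le i\le J$;
- $\big||\xi-y|-r\big|$ for $y\in Y_{\mathcal N(u)}$;
- $\mu^{-2}(1+|X_{\mathcal N^2(u)}|+|Y_{\mathcal N^2(u)}|)^{-2}$.

It is positive almost surely. By a fixed rule, choose a dyadic core containing $\xi$ with radius in $(\operatorname{gap}(\xi)/16,\operatorname{gap}(\xi)/8]$. We call these the *true cores*.

Let $\delta_0=\mu^{-0.9}$. A cell $v$ is *calm* if the following hold.

**(C1)** $|X_{\mathcal N(v)}|\le\log\mu$, $|Y_v|\le\mu\log\mu$, $T_v\le\mu$, and $\operatorname{gap}(\xi)\ge\mu^{-5}$ for all $\xi\in X_v$.

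**(C2)** The balls of radius $2\delta$ about the points of $X_{\mathcal N(v)}$ satisfy (A1) and (A2). At most $\mu\delta\log\mu$ points of $Y_v$ are critical for them, and at most $\mu\delta_0\log\mu$ for the concentric balls of radius $2\delta_0$.

**(C3)** $\mathcal L'_v$ is non-empty, and $\operatorname{dist}(\mathbf z_v,X_v)\le\delta/2$ for all $\mathbf z\in\mathcal L_v'$. For the maximiser defining the default label, this distance is at most $\delta_0$.

**(C4)** $q(X_{\mathcal N(v)})\ge1/\mu$.

The label $\sigma_u^*$ depends on the supremum distance from $u$ to the nearest cell that is not calm. If this is at most $4$, use the true cores with the narrow flag. If it is between $5$ and $8$, use the true cores with the wide flag. Otherwise use the default.

The cost $\kappa_u^*=\kappa_u(\sigma^*)$ depends only on $X$ and $Y$ in $\mathcal N^{14}(u)$. Put $W_u=\mathcal N^{15}(u)$.

**Lemma 5** *Suppose $q(X_{W_u})>0$. If every cell of $\mathcal N^8(u)$ is calm, then $\kappa_u^*=0$. In all cases,*
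$$\kappa_u^*\le C\Big[(1+|X_{W_u}|)\log\mu+\log\frac1{q(X_{W_u})}+\sum_{v\in\mathcal N^3(u)}\log^+T_v+\sum_{\xi\in X_{\mathcal N^3(u)}}\log\frac1{\operatorname{gap}(\xi)}\Big].\tag{6.1}$$

**Proof:** Let $v\in\mathcal N^3(u)$. We first check admissibility at $v$. If all labels in $\mathcal N(v)$ are narrow, the definition of the gap gives (A1), the absence of critical points and the inequality in (A3).

If some label in $\mathcal N(v)$ is wide, all cells of $\mathcal N(v)$ are calm. Each halo then lies in the $2\delta$-ball, and each core in the $2\delta_0$-ball, about the corresponding true parent. So (C2) gives (A1) and (A2), and the sum in (A3) is at most $C\mu^{-1/3}\log\mu$. In both cases $q(\bar{\mathbf x}_{\mathcal N(v)})>0$ by (P2).

By Lemma 1 and (3.1),
$$M_v\le\psi_v(X)\,T_v^2\,\mu^{C(1+|X_{\mathcal N(v)}|)}/q(X_{\mathcal N(v)}).\tag{6.2}$$

Suppose $\sigma_u^*$ is wide, so that $\mathcal N^4(u)$ is calm. Apply (4.1) to the $2\delta_0$-balls, and use (6.2), (C1), (C2) and (C4). This gives
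$$\log(M_v/M_v^-)\le C\mu^{0.1}\log^2\mu,\qquad\log(1/\Pi(\Omega_v^\circ))\le C\log^2\mu.$$
Moreover $u$ is certified, by (C3) and because $\delta/2+\rho+\delta_0\le\delta$. As $\tau=\mu^{1/4}$, it follows that $\gamma_u\le\eta$, so $e_u=0$. This proves the first claim.

If $\sigma_u^*$ is narrow, all labels in $\mathcal N^4(u)$ use true cores. These contain the true parents and have no critical points. Lemma 3 then gives $M_v^-\ge\psi_v(X)/8$. Both $\log(1/\Pi(\Omega_v^\circ))$ and the length of a label with true cores are at most $C(\log\mu+\sum_{\xi\in X_v}\log(1/\operatorname{gap}(\xi)))$. Together with (6.2), this proves (6.1) for either flag. □

### 6.2 Moment bounds

We assume no decay of correlations for the prior, and use a comparison with Poisson parents instead. Let $\mathbb E_\Pi$ denote expectation when $X$ has law $\Pi$ and $Y$ is generated from $X$. Put
$$\mathbb E_u^\circ f=\mathbb E_\Pi[q(X_{W_u})f].$$
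This is integration against a measure of mass at most $1$.

**Lemma 6** *Let the cells of $U$ have mutual supremum distances at least $33$. Let $f_u\ge0$ depend only on $X$ and $Y$ in $\mathcal N^{14}(u)$. Then, under the model,*
$$\mathbb E\prod_{u\in U}f_u\le\prod_{u\in U}\big(e^{33^d\beta}\,\mathbb E_u^\circ f_u\big).$$

**Proof:** Let $O=V\setminus\mathcal N^{16}(U)$. By (P1), $q(X)\le q(X_O)\prod_uq(X_{W_u})$. Given $X$, the $f_u$ are independent, and the mean of $f_u$ depends only on $X_{W_u}$. Hence
$$\mathbb E_\Pi\Big[q(X)\prod f_u\Big]\le\mathbb E_\Pi[q(X_O)]\prod\mathbb E_u^\circ f_u.$$
Restricting to patterns with no point outside $O$ gives $\mathbb E_\Pi q(X)\ge e^{-33^d\beta|U|}\,\mathbb E_\Pi q(X_O)$. Dividing the two bounds gives the result. □

**Lemma 7** *For each fixed $K>0$, $\mathbb E_u^\circ[\exp(K\kappa_u^*/\log\mu)-1]\to0$ as $\mu\to\infty$, uniformly in $V,A,\epsilon,q$ and $u$.*

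**Proof:** By the Cauchy–Schwarz inequality, two facts suffice. The first is that $\mathbb E_u^\circ1\{\kappa_u^*\neq0\}\to0$. The second is that, for every $K$, $\mathbb E_u^\circ\exp(K\kappa_u^*/\log\mu)$ stays bounded as $\mu\to\infty$.

*Calm cells are likely.* Let $v\in\mathcal N^8(u)$. Where (C4) fails we have $q(X_{W_u})<1/\mu$, so this event contributes at most $1/\mu$. Conditions (C1)–(C3) do not involve $q$. We show that their probability under Poisson parents tends to $1$.

There are finitely many shapes for $\mathcal N^2(v)$. By dominated convergence we may therefore fix the shape and $X_{\mathcal N^2(v)}$. We may assume that no point lies on a cell boundary and that no pair is at distance $2r$ or $R_i$. In this part of the proof, constants may depend on the fixed pattern, but not on $A$ or $\epsilon$.

The local intensity of $Y$ is at most $C\mu$. Hence the mean number of data points critical for balls of radius $\rho'$ is at most $C\mu\rho'$. Markov's inequality gives (C1) and the counts in (C2). Condition (A1) holds for the $2\delta$-balls once $\mu$ is large. Any two of the spheres of radius $r$ about the parents are disjoint or meet transversally. So the mean number of points critical for two of the $2\delta$-balls is at most $C\mu\delta^2\to0$. This gives (C2).

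For (C3), we may assume that $T_{v'}\le\mu$ for all $v'\in\mathcal N(v)$. By Lemma 1 and (3.2),
$$\tilde L_{v'}(X)\le M_{v'}\le\mu^C\tilde L_{v'}(X).$$
The rounding of $X$ therefore belongs to each $\mathcal L_{v'}$, and so to $\mathcal L'_v$. By Lemma 1, every $\mathbf z\in\mathcal L_{v'}$ has $H_{v'}(\mathbf z)\le3\tau$, whence $\nu_{v'}\le C$. The members of $\mathcal L_v'$ thus have at most $C$ points. For them all intensities are at most $C\mu$, so
$$\mu^2\int_{Q_v^-}(k_{\mathbf z}-k_X)^2\le2\int_{A_v}(\lambda_{\mathbf z}^+-\lambda_X)^2+2\int_{A_v}(\lambda^+_{\mathbf z}-\lambda_{\mathbf z})^2\le C\mu\,(H_v(\mathbf z)+1).$$
Lemma 2 gives $\operatorname{dist}(\mathbf z_v,X_v)\le C\mu^{-3/4}\le\delta/2$. The maximiser has $\Psi_v(\mathbf z)\ge\tilde L_v(X)$, and hence $H_v(\mathbf z)\le C\log\mu$. Its distance is at most $C\mu^{-1}\log\mu\le\delta_0$. By Lemma 5, the first fact follows.

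*The exponential moment is bounded.* Constants are now deterministic again. By Hölder's inequality, it suffices to bound the exponential moment of order $t=K/\log\mu$ of each term in (6.1), for every fixed $K$. We may assume $t\le1/16$.

The first term gives an exponential moment of a Poisson variable. The second gives $\mathbb E_\Pi q^{1-t}\le1$. For the third, $\mathbb E_\Pi\max(1,T_v)^t\le3$.

For the last term, list $X_{W_u}$ as independent uniform points $\xi_1,\dots,\xi_N$. Generate $Y$ by restricting to $A$ the noise points and the daughters $\xi_i+o$, where the offsets $o$ are independent with density proportional to $k$. Let $m$ be the total number of these daughters and of the noise points in the cells of $W_u$. Given $N$, it is Poisson with mean at most $C\mu(1+N)$.

Condition on $N$ and on all the counts. For $\xi_i\in X_{\mathcal N^3(u)}$,
$$1/\operatorname{gap}(\xi_i)\le\mu^2(1+N+m)^2\alpha_i\alpha_i'\alpha_i''.$$
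Each of the last three factors is defined for every $i$, as the maximum of $1$ and at most $C(1+N+m)$ reciprocal distances of the kinds defining the gap:

- $\alpha_i$ accounts for cell boundaries, noise, and the parents of lower index with their daughters;
- $\alpha_i'$ accounts for the parents of higher index with their daughters;
- $\alpha_i''$ accounts for the daughters of $\xi_i$.

The square root of each reciprocal distance has mean at most $C$, on integrating over $\xi_i$ or, for $\alpha_i''$, over the offset. Integrate in decreasing order of $i$ for $\alpha$, in increasing order for $\alpha'$, and use independence for $\alpha''$. Each of the three products of square roots then has mean at most $(C(1+N+m))^N$. By the inequalities of Hölder and Jensen, for $N\ge1$,
$$\mathbb E_\Pi\Big[\prod_{\xi\in X_{\mathcal N^3(u)}}\operatorname{gap}(\xi)^{-t}\,\Big|\,\text{counts}\Big]\le\big(C\mu(1+N+m)\big)^{8tN}\le C_K^N\,N^{N/2}e^{m/\mu}.$$
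The last step uses $1+N+m\le2\mu Ne^{m/(\mu N)}$ and $\mu^t=e^K$. Finally $\mathbb E_\Pi[e^{m/\mu}\mid N]\le e^{C(1+N)}$, and $N$ is Poisson with bounded mean. The expectation is therefore bounded. □

**Proposition 3** *Under the model, $\mathbb P(\|\kappa^*\|>a/6)\le1/(2n)$.*

**Proof:** Let $U$ be connected with $|U|\le\ell$. Split $U$ into $\chi=33^d$ residue classes modulo $33$, and put $f_u=\exp(\chi K\kappa_u^*/\log\mu)-1\ge0$. Apply Hölder's inequality across the classes. Within each class, expand $\prod(1+f_u)$ and apply Lemma 6. By Lemma 7, for $\mu$ large in terms of $K$,
$$\mathbb E\exp\big(K\kappa^*(U)/\log\mu\big)\le\big(1+e^{\chi\beta}\max_u\mathbb E_u^\circ f_u\big)^{|U|}\le2^\ell.$$
Hence $\mathbb P(\kappa^*(U)>a\ell/6)\le2^\ell e^{-K\ell/(600\Delta)}$. There are at most $n\ell(e\Delta)^\ell$ such sets $U$, and $n\le e^\ell$. It suffices to take $K$ large in terms of $d$. □

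## 7. Exact simulation of the cluster centres

For the exceptional data sets we use a result of Kendall and Møller [13]: for any locally stable point process on a bounded region, dominated coupling from the past terminates almost surely and returns an exact sample. It applies because (2.1) is locally stable with bound $\beta(1+\mu\max k/\epsilon)^{|\mathbf y|}$.

**Algorithm 3** *Given $\mathbf y$,*

- *compute $M_v$, $\mathcal L_v'$ and the default labels;*
- *run Algorithm 2 and compute $\|\kappa(\sigma^n)\|$;*
- *if $\|\kappa(\sigma^n)\|\le a$, run the sampler of Proposition 1; otherwise run dominated coupling from the past.*

**Theorem 1** *Let $d\ge2$. Consider the Cox cluster model of section 2.1, with a prior satisfying (P1)–(P2) for an arbitrary $\beta$, and with $k$ positive and log-Lipschitz on a ball and zero outside it. There is a constant $\mu_0$, depending only on $d,\beta,R_1,\dots,R_J,\Lambda,k,t_0$, such that the following hold for all $\mu\ge\mu_0$, all $\epsilon\in[1/\mu,\mu]$, and all $V$ and $A$ as in section 2.1.*

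*(i) For every data set $\mathbf y$, Algorithm 3 terminates almost surely and its output has exactly the posterior distribution (2.1).*

*(ii) If $Y$ is drawn from the model, then with probability at least $1-1/n$ the expected running time given $Y$ is at most $C_\mu n^{C\log\mu}$. Here $n$ is the volume of $\mathcal X$, the constant $C$ depends only on $d$, and $C_\mu$ does not depend on $V$, $A$ or $\epsilon$.*

**Proof:** The first two steps are finite computations determined by $\mathbf y$. Both branches of the third step terminate almost surely with an exact sample. This proves (i).

For (ii), note that $\mathbb E[e^{|Y_v|}\mid X]\le\exp(C\mu(1+|X_{\mathcal N(v)}|))$. Lemma 6 then gives $\mathbb Ee^{|Y_v|}\le C_\mu$. By Markov's inequality, the data are moderate with probability at least $1-1/(2n)$, for a suitable constant in the definition. By Propositions 2 and 3, $\|\kappa(\sigma^n)\|\le a$ with probability at least $1-1/(2n)$.

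Suppose both events occur. The first step and Algorithm 2 take polynomial time, by sections 3.2 and 5.2. Computing the norm means inspecting at most $n\ell(e\Delta)^\ell$ sets. The third step takes polynomial expected time by Proposition 1. □

### 7.1 Example: Cox–Matérn cluster process

Take $d=2$, $\mathcal X=[0,b)^2$ for an integer $b\ge2$, and $A=[t_0,b-t_0]^2$. Let $k$ be constant on a disc. With a hard core prior this is the model of [15, section 4.6], except that the margin for unobserved parents is narrower than the cluster radius. Condition (P2) holds with $R_1=R$, because the prior density is constant as long as no pair distance crosses $R$. Theorem 1 therefore applies at every activity, once the clusters are large enough.

The same argument covers Poisson and Strauss priors. Area-interaction priors, attractive or repulsive, are covered too, since the area of a union of discs is Lipschitz in each centre. The kernel may also be a Gaussian truncated at any fixed radius. Given the sampled parents, cluster memberships and offspring outside $A$ can be drawn directly, as in [15, sections 3.3 and 4.3].

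The theorem does not cover the untruncated Thomas kernel or small clusters. For exceptional data sets it guarantees exactness but gives no time bound.
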